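# Imitation Learning from Imperfect Demonstration: Error Bounds by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2019) showed how to imitate an optimal policy from imperfect demonstrations when a few of them carry confidence scores. Their principal guarantees are estimation error bounds for two methods, 2IWIL and IC-GAIL. Such bounds are usually proved by combining McDiarmid's inequality, symmetrization, and contraction. We replace the three by a single induction that exchanges one data point at a time for a random sign. The proof is self-contained and gives both bounds with smaller constants. We also show that the Lipschitz assumption for IC-GAIL must concern the discriminator's output, since the bound is false if it concerns the input.

## 1 Introduction

Imitation learning (IL) trains an agent from examples of behavior, with no reward function to design. Generative adversarial imitation learning (GAIL) does so by matching the state-action distribution of the demonstrations (Ho and Ermon, 2016). It therefore also reproduces the demonstrators' mistakes.

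To address this, Wu et al. (2019) assumed that some state-action pairs are labeled with the probability of having come from an optimal policy. They proposed *two-step importance weighting IL* (2IWIL), which learns the missing labels, and *GAIL with imperfect demonstration and confidence* (IC-GAIL), which matches two mixture distributions. Their paper does not name one theorem as the main one. Its substantial proofs are those of the two estimation error bounds, Theorems 4.3 and 4.6, and these are our target. We also prove the other four statements of their Section 4, so no result of theirs is assumed.

The original proofs split the errors into seven uniform deviations in total. Each is compared with its mean, then with a Rademacher average of losses, and then with a Rademacher average of predictions. Each comparison uses a separate theorem.

In this work, we pass directly from the deviation to the last of these quantities. A four-line inequality shows that exchanging one centered loss for one randomly signed prediction cannot decrease an expected supremum. Repeating the exchange gives a supermartingale that starts at the Rademacher complexity and ends at the deviation. Beyond basic probability, the only tool needed is Hoeffding's lemma for a single bounded variable, whose proof we include.

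## 2 Related work

This section reviews the existing proofs and identifies the ideas we borrow.

### 2.1 Estimation error bounds

The three-step argument goes back to Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). It rests on the inequality of McDiarmid (1989) and on symmetrization and contraction (Ledoux and Talagrand, 1991). The simplest complete version we know uses the contraction proof of Meir and Zhang (2003); see also Maurer (2016) and Mohri et al. (2018). Recent expositions still treat these steps separately (Bandeira et al., 2026; Jiao et al., 2026).

The *statement* of our key lemma is standard and also follows by that route. Our contribution is its proof. From Meir and Zhang we take the device of writing two suprema as one supremum over pairs and removing an absolute value by symmetry. Splitting a supremum into halves is familiar from symmetrization, and the exponential moment argument is that of Hoeffding (1963) and Azuma (1967).

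### 2.2 Potentials in online learning

Expected suprema that combine past losses with future random signs are known in online learning under the name *random playout* (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). Wu, Sima, and Szpankowski (2024) use such a potential for convex Lipschitz losses. Our supermartingale is a centered version of these potentials.

Rakhlin and Sridharan (2015) derived tail bounds from regret inequalities, using sequential symmetrization and the existence of prediction strategies. For independent data, we verify the supermartingale property directly, without a prediction strategy or a convex loss.

## 3 Background

We need one definition and one elementary fact. As is tacit in Wu et al. (2019), all functions and suprema are assumed measurable.

### 3.1 Rademacher complexity

Let $x_1,\dots,x_n$ be i.i.d., and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. For a class $\mathcal G$ of real functions,

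$$
\mathfrak R_n(\mathcal G)\triangleq \mathbb E_x\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g(x_i).
$$

The law of the $x_i$ is always that of the dataset in question. Other conventions insert an absolute value or a factor of 2. These only increase $\mathfrak R_n$, so our bounds hold for them too.

### 3.2 Hoeffding's lemma

If $Y$ takes values in an interval of length $2b$, then (Hoeffding, 1963)

$$
\mathbb E e^{\lambda Y}\le \exp\left(\lambda\,\mathbb EY+\lambda^2b^2/2\right)\qquad(\lambda\in\mathbb R).\tag{1}
$$

Indeed, $\psi(\lambda)=\log\mathbb Ee^{\lambda Y}$ satisfies $\psi(0)=0$ and $\psi'(0)=\mathbb EY$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$. This is at most $b^2$, since $Y$ stays within $b$ of the interval's midpoint. Integrating twice gives (1).

## 4 Guarantees for learning with confidence and unlabeled data

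We first state the key lemma and then apply it to the two methods. Statements 4.1–4.6 are numbered as in Wu et al. (2019). All proofs are in the Appendix.

### 4.1 Problem setting

Let $x\in\mathcal X$ denote a state-action pair. Let $p_{\rm opt}$, $p_{\rm non}$, and $p_\theta$ be the state-action densities of the optimal policy, the non-optimal demonstrators, and the agent $\pi_\theta$. The demonstrations have density

$$
p=\alpha p_{\rm opt}+(1-\alpha)p_{\rm non},\qquad 0<\alpha\le1.
$$

The confidence $r(x)\in[0,1]$ is the posterior probability of the optimal component, so

$$
rp=\alpha p_{\rm opt},\qquad (1-r)p=(1-\alpha)p_{\rm non}.\tag{2}
$$

Write $q$ for the law of $(x,r(x))$ when $x\sim p$. We observe $n_{\rm c}$ confidence-labeled points from $q$ and $n_{\rm u}$ unlabeled points from $p$. IC-GAIL also uses $n_{\rm a}$ agent points from $p_\theta$. Each dataset is i.i.d. The error bounds do not require independence between datasets.

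### 4.2 Replacing one point at a time

**Replacement lemma.** *Let $z_1,\dots,z_n$ be i.i.d. copies of $z$, where $z=x$ or $z=(x,r)$. Let $\{f_g\}_{g\in\mathcal G}$ be bounded functions such that, for constants $b,\rho>0$,*

$$
|f_g(z)-f_h(z)|\le\min\{b,\ \rho|g(x)-h(x)|\}\qquad\text{for all }g,h,z.\tag{3}
$$

*Put $\Delta(g)\triangleq\mathbb Ef_g(z)-\frac1n\sum_if_g(z_i)$, and fix $g^*\in\mathcal G$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\sup_{g\in\mathcal G}\Delta(g)-\Delta(g^*)\le2\rho\,\mathfrak R_n(\mathcal G)+b\sqrt{\frac{2\log(1/\delta)}{n}}.
$$

The proof replaces each summand $\mathbb Ef_g-f_g(z_i)$ by $2\rho\sigma_ig(x_i)$.

### 4.3 Two-step importance weighting imitation learning

For a loss $\ell:\mathbb R\to\mathbb R_+$, 2IWIL seeks a classifier $g$ with small risk

$$
R_{{\rm PN},\ell}(g)=\alpha\,\mathbb E_{p_{\rm opt}}\ell(g(x))+(1-\alpha)\,\mathbb E_{p_{\rm non}}\ell(-g(x)).
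$$

Neither component can be sampled separately, so the risk is rewritten.

**Theorem 4.1.** *For every $\beta\in[0,1]$, the risk $R_{{\rm PN},\ell}(g)$ equals*

$$
R_{{\rm SC},\ell}(g)\triangleq\mathbb E_q\big[r\ell(g(x))+(1-\beta-r)\ell(-g(x))\big]+\beta\,\mathbb E_p\,\ell(-g(x)).\tag{4}
$$

Let $\widehat R_{{\rm SC},\ell}$ be (4) with sample averages in place of expectations. For fixed $g$, it equals $A+(1-\beta)B+\beta U$. Here $A$ and $B$ are the averages of $r(\ell(g)-\ell(-g))$ and $\ell(-g)$ over the confidence data, and $U$ is the average of $\ell(-g)$ over the unlabeled data.

**Proposition 4.2.** *Suppose that the two datasets are independent, the variances are finite, and $v\triangleq{\rm Var}_p\,\ell(-g(x))>0$. The variance of $\widehat R_{{\rm SC},\ell}(g)$ is minimized over $\beta\in[0,1]$ at the point nearest to*

$$
\frac{n_{\rm u}}{n_{\rm c}+n_{\rm u}}+\frac{{\rm Cov}(A,B)}{v}\,\frac{n_{\rm c}n_{\rm u}}{n_{\rm c}+n_{\rm u}}.
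$$

#### 4.3.1 Theoretical analysis

One application of the lemma to each dataset gives the first bound.

**Theorem 4.3.** *Let $\ell$ be $\rho_\ell$-Lipschitz, with $\ell(\pm g(x))\le C_\ell$ for all $g\in\mathcal G$ and $x\in\mathcal X$. Let $\widehat g$ and $g^*$ minimize $\widehat R_{{\rm SC},\ell}$ and $R_{{\rm SC},\ell}$ over $\mathcal G$, respectively. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
R_{{\rm SC},\ell}(\widehat g)-R_{{\rm SC},\ell}(g^*)\le{}&2\rho_\ell\big((1+\beta)\mathfrak R_{n_{\rm c}}(\mathcal G)+\beta\mathfrak R_{n_{\rm u}}(\mathcal G)\big)\\
&+2C_\ell\sqrt{\frac{\log(2/\delta)}2}\left((1+\beta)n_{\rm c}^{-1/2}+\beta n_{\rm u}^{-1/2}\right).
\end{aligned}
$$

The original bound has $16\rho_\ell$, $4C_\ell$, $\log(8/\delta)$, and $3-\beta$ in place of $2\rho_\ell$, $2C_\ell$, $\log(2/\delta)$, and $1+\beta$. It follows from ours because $1+\beta\le3-\beta$.

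### 4.4 IC-GAIL

IC-GAIL compares $p$ with $p'\triangleq\alpha p_\theta+(1-\alpha)p_{\rm non}$ through the objective

$$
V(\pi_\theta,D)\triangleq\mathbb E_p\log(1-D(x))+\mathbb E_{p'}\log D(x).
$$

**Theorem 4.4.** *Over all $D:\mathcal X\to[0,1]$, the objective is maximized by $D=p'/(p+p')$, with value $C(\pi_\theta)=-\log4+2\,{\rm JSD}(p\|p')$, where JSD is the Jensen–Shannon divergence. A policy minimizes $C$ among all policies if and only if $p_\theta=p_{\rm opt}$ almost everywhere.*

The confidence scores remove the unknown density $p_{\rm non}$ from this objective.

**Theorem 4.5.** *For every $D$,*

$$
V(\pi_\theta,D)=\mathbb E_p\log(1-D(x))+\alpha\,\mathbb E_{p_\theta}\log D(x)+\mathbb E_q[(1-r)\log D(x)].\tag{5}
$$

#### 4.4.1 Theoretical analysis

Let $\widehat V$ be the sample version of (5), and let $D_{\mathcal W}$ be a class of discriminators.

**Theorem 4.6.** *Suppose that for all $D,D'\in D_{\mathcal W}$, all $x$, and both $\phi(t)=\log t$ and $\phi(t)=\log(1-t)$, we have $|\phi(D(x))|\le C_L$ and*

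$$
|\phi(D(x))-\phi(D'(x))|\le\rho_L|D(x)-D'(x)|.\tag{6}
$$

*Fix $\pi_\theta$, and let $\widehat D$ and $D^*$ maximize $\widehat V$ and $V$ over $D_{\mathcal W}$, respectively. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
V(\pi_\theta,D^*)-V(\pi_\theta,\widehat D)\le{}&2\rho_L\big(\mathfrak R_{n_{\rm u}}(D_{\mathcal W})+\alpha\mathfrak R_{n_{\rm a}}(D_{\mathcal W})+\mathfrak R_{n_{\rm c}}(D_{\mathcal W})\big)\\
&+2C_L\sqrt{\frac{\log(3/\delta)}2}\left(n_{\rm u}^{-1/2}+\alpha n_{\rm a}^{-1/2}+n_{\rm c}^{-1/2}\right).
\end{aligned}
$$

This implies the original bound, which has $16\rho_L$, $4C_L$, and $\log(6/\delta)$.

#### 4.4.2 The Lipschitz assumption

Condition (6) is the Lipschitz property that the contraction step of Wu et al. (2019) uses. Their appendix, however, states the assumption as Lipschitz continuity in $x$. No proof is possible under that reading.

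**Proposition 4.7.** *If (6) is replaced by $|\phi(D(x))-\phi(D(x'))|\le\rho_L|x-x'|$, then Theorem 4.6 is false, even with the original constants.*

Boundedness alone gives $D,1-D\ge e^{-C_L}$, so (6) always holds with $\rho_L=e^{C_L}$. Under the appendix's assumptions, the bound therefore remains true with $e^{C_L}$ in place of $\rho_L$.

### 4.5 Discussion

We compare our argument with the streamlined three-step proof of Section 2.1, with both written out in full.

| | Three-step proof | This proof |
|---|---|---|
| Inductions over the sample | Two (McDiarmid, contraction) | One |
| Ghost sample and swapping argument | Used | Not used |
| Intermediate quantities to bound | Mean deviation, complexity of the loss class | Neither |
| Scalar concentration tool | Hoeffding's lemma | Hoeffding's lemma |

**Role of the supermartingale:** The proof of McDiarmid's inequality reveals the points one at a time and keeps the conditional mean constant. Its exponential estimate only needs that mean not to increase. We use this freedom to perform the comparison with random signs in the same pass.

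**Role of the random sign:** The usual proof introduces signs by symmetrization, and the contraction proof then expands each sign into two suprema. For a single point, the identity $a+\mu-f=\frac12(a+2\mu)+\frac12(a-2f)$ supplies two suprema immediately. The losses never need to be symmetrized.

**Source of the smaller constants:** They come from bounding one side of the deviation relative to $g^*$ and treating each confidence summand as one loss. The three-step proof can be tightened in the same way, so the gain specific to our method is the simpler argument.

## 5 Conclusion

We derived the estimation error bounds for 2IWIL and IC-GAIL from one replacement inequality and one induction. The 2IWIL bound holds under the original assumptions. The IC-GAIL bound holds under the Lipschitz condition that its original proof uses, which cannot be exchanged for Lipschitz continuity in the input.

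## Appendix A. Proof of the replacement lemma

We may assume $\mathfrak R_n(\mathcal G)<\infty$. Subtract $g^*$ from every $g$ and $f_{g^*}$ from every $f_g$. This preserves (3) and $\Delta(g)-\Delta(g^*)$. It also preserves $\mathfrak R_n$, since the signs have mean zero. Now $|f_g|\le b$ and $\Delta(g^*)=0$. Every supremum below is nonnegative, as is seen by choosing $g^*$, so its expectation is defined. Write $\mu_g=\mathbb Ef_g(z)$.

**One point.** For any real numbers $(a_g)_{g\in\mathcal G}$ with $a_{g^*}=0$, and a uniform sign $\sigma$ independent of $z$,

$$
\begin{aligned}
\mathbb E\sup_g\{a_g+\mu_g-f_g(z)\}
&\le\tfrac12\sup_g\{a_g+2\mu_g\}+\tfrac12\mathbb E\sup_h\{a_h-2f_h(z)\}\\
&\le\mathbb E\sup_{g,h}\left\{\tfrac12(a_g+a_h)+f_g(z)-f_h(z)\right\}\\
&\le\mathbb E\sup_{g,h}\left\{\tfrac12(a_g+a_h)+\rho\,(g(x)-h(x))\right\}\\
&=\mathbb E\sup_g\{a_g+2\rho\sigma g(x)\}.
\end{aligned}\tag{7}
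$$

The first line splits the supremum, and the second uses $\sup\mathbb E\le\mathbb E\sup$. The third uses (3). The absolute value can be dropped there because exchanging $g$ and $h$ leaves $a_g+a_h$ unchanged. The last line is the average over $\sigma=\pm1$.

**All points.** For $0\le k\le n$, define

$$
M_k\triangleq\mathbb E\left[\sup_g\Big\{\sum_{i\le k}\big(\mu_g-f_g(z_i)\big)+2\rho\sum_{i>k}\sigma_ig(x_i)\Big\}\ \middle|\ z_1,\dots,z_k\right].
$$

Then $M_0=2\rho n\,\mathfrak R_n(\mathcal G)$ and $M_n=n\sup_g\Delta(g)$.

Apply (7) to $(z_k,\sigma_k)$, holding the other variables fixed and letting $a_g$ be the sum of the terms with $i\ne k$. Averaging over the variables with $i>k$ gives

$$
\mathbb E[M_k\mid z_1,\dots,z_{k-1}]\le M_{k-1}.
$$

In particular, each $M_k$ is integrable. Changing $z_k$ moves the expression in braces by at most $2b$ for every $g$, so it moves $M_k$ by at most $2b$. Applying (1) conditionally on $z_1,\dots,z_{k-1}$ therefore gives, for $\lambda>0$,

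$$
\mathbb Ee^{\lambda M_k}\le e^{\lambda^2b^2/2}\,\mathbb Ee^{\lambda M_{k-1}}.
$$

By induction and Markov's inequality, with $t>0$ and $\lambda=t/(nb^2)$,

$$
\Pr(M_n>M_0+t)\le e^{-\lambda t+n\lambda^2b^2/2}=e^{-t^2/(2nb^2)}.
$$

Take $t=b\sqrt{2n\log(1/\delta)}$ and divide by $n$. ∎

## Appendix B. Proofs for 2IWIL

### B.1 Proof of Theorem 4.1

The terms containing $\beta$ in (4) cancel, because the $x$-marginal of $q$ is $p$. What remains is $\int\{rp\,\ell(g)+(1-r)p\,\ell(-g)\}$, which equals $R_{{\rm PN},\ell}(g)$ by (2). ∎

### B.2 Proof of Proposition 4.2

Since $U$ is independent of $(A,B)$, the variance is

$$
{\rm Var}A+2(1-\beta){\rm Cov}(A,B)+\frac{(1-\beta)^2v}{n_{\rm c}}+\frac{\beta^2v}{n_{\rm u}}.
$$

This is a strictly convex quadratic in $\beta$ whose derivative vanishes at the stated value. ∎

### B.3 Proof of Theorem 4.3

Both families $\ell(g(x))$ and $\ell(-g(x))$ take values in $[0,C_\ell]$, so they satisfy (3) with $(b,\rho)=(C_\ell,\rho_\ell)$. Moreover,

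$$
r+|1-\beta-r|=\max\{1-\beta,\ 2r+\beta-1\}\le1+\beta.
$$

Hence the confidence summand in (4) satisfies (3) with both constants multiplied by $1+\beta$.

Let $\Delta_{\rm c}$ be the deviation of this summand on the confidence data, and $\Delta_{\rm u}$ that of $\ell(-g(x))$ on the unlabeled data. Then $R_{{\rm SC},\ell}-\widehat R_{{\rm SC},\ell}=\Delta_{\rm c}+\beta\Delta_{\rm u}$. Since $\widehat g$ minimizes the empirical risk,

$$
R_{{\rm SC},\ell}(\widehat g)-R_{{\rm SC},\ell}(g^*)\le[\Delta_{\rm c}(\widehat g)-\Delta_{\rm c}(g^*)]+\beta[\Delta_{\rm u}(\widehat g)-\Delta_{\rm u}(g^*)].
$$

Bound each bracket by the replacement lemma with failure probability $\delta/2$, and take a union bound. ∎

## Appendix C. Proofs for IC-GAIL

### C.1 Proof of Theorem 4.4

We condense the pointwise argument of Goodfellow et al. (2014). For $u,w\ge0$, we have $u\log(w/u)\le w-u$, with equality exactly when $u=w$. The left side is read as $0$ when $u=0$.

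Put $s=p+p'$ and integrate over $\{s>0\}$. Since $2\,{\rm JSD}(p\|p')=\int\{p\log(2p/s)+p'\log(2p'/s)\}$,

$$
\begin{aligned}
V(\pi_\theta,D)+\log4-2\,{\rm JSD}(p\|p')
&=\int\Big\{p\log\frac{s(1-D)}p+p'\log\frac{sD}{p'}\Big\}\\
&\le\int(s-p-p')=0.
\end{aligned}
$$

Equality holds exactly when $D=p'/s$ almost everywhere on $\{s>0\}$. This gives the maximizer and the maximum.

The constant discriminator $1/2$ has value $-\log4$. Thus $C(\pi_\theta)\ge-\log4$, with equality exactly when $1/2$ is a maximizer, that is, when $p'=p$ almost everywhere. Since $p'-p=\alpha(p_\theta-p_{\rm opt})$, the optimal policy attains this value and the claim follows. ∎

### C.2 Proof of Theorem 4.5

By (2), $p'=\alpha p_\theta+(1-r)p$. Substitute this into the definition of $V$. ∎

### C.3 Proof of Theorem 4.6

The three families

$$
-\log(1-D(x)),\qquad-\log D(x),\qquad-(1-r)\log D(x)
$$

take values in $[0,C_L]$. By (6), they satisfy (3) with $(b,\rho)=(C_L,\rho_L)$.

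Let $\Delta_{\rm u},\Delta_{\rm a},\Delta_{\rm c}$ be their deviations on the unlabeled, agent, and confidence data, respectively. By (5), $\widehat V-V=\Delta_{\rm u}+\alpha\Delta_{\rm a}+\Delta_{\rm c}$. Since $\widehat D$ maximizes $\widehat V$,

$$
\begin{aligned}
V(\pi_\theta,D^*)-V(\pi_\theta,\widehat D)\le{}&[\Delta_{\rm u}(\widehat D)-\Delta_{\rm u}(D^*)]+\alpha[\Delta_{\rm a}(\widehat D)-\Delta_{\rm a}(D^*)]\\
&+[\Delta_{\rm c}(\widehat D)-\Delta_{\rm c}(D^*)].
\end{aligned}
$$

Bound each bracket by the replacement lemma with failure probability $\delta/3$, and take a union bound. ∎

### C.4 Proof of Proposition 4.7

Take an environment with one state and the action set $\mathcal X=\{1000j:1\le j\le10^9\}$. Let $p_\theta=p_{\rm opt}$ be uniform on one half of $\mathcal X$, let $p_{\rm non}$ be uniform on the other half, and let $\alpha=1/2$. Then $p=p'$ is uniform on $\mathcal X$.

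Let $D_{\mathcal W}$ consist of the constant $1/2$ and all functions $\mathcal X\to\{1/4,3/4\}$. Boundedness holds with $C_L=\log4$, and Lipschitz continuity in $x$ holds with $\rho_L=(\log3)/1000$. The constant $1/2$ has $V=\log(1/4)$, and every other member has $V=\log(3/16)$.

Draw three independent datasets of size $10^4$. With probability at least $1-2\cdot10^8/10^9=0.8$, no unlabeled point occurs in either of the other datasets. On this event, the discriminator equal to $1/4$ on the unlabeled points and $3/4$ elsewhere has strictly larger $\widehat V$ than the constant $1/2$. Every empirical maximizer then has error $\log(4/3)>0.28$.

Under each convention of Section 3.1, the Rademacher complexities are at most $2$. At $\delta=1/2$, the original bound is therefore at most

$$
16\cdot\frac{\log3}{1000}\cdot5+4\log4\cdot\sqrt{\frac{\log12}2}\cdot\frac{2.5}{100}<0.25.
$$

It fails with probability at least $0.8>\delta$. ∎
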